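\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{sentence}{Sentence}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\begin{document}
\title{Conditional optimality of fast Bruhat decomposition
for random matrices over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional optimality of fast Bruhat decomposition}
\institute{}

\maketitle

\begin{abstract}
The decomposition $LXU=E$ of a matrix of order $n$ can be computed with the
complexity $O(n^\omega)$ of matrix multiplication. We give evidence that the
truncated permutation matrix $E$ alone is no cheaper, even for random input.
Fix a finite field of characteristic $p$. Suppose that some algorithm runs in
time $O(n^\gamma)$, $2\le\gamma<\omega$, and finds $E$ for an $n^{-o(1)}$
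fraction of all matrices. We prove that the triangles of every graph with $n$
vertices can then be counted modulo $p$ in randomized time
$O(n^{\omega-\varepsilon})$, $\varepsilon>0$. For $p=2$ it suffices to guess one
bit, the parity of the Bruhat permutation, with probability $1/2+n^{-o(1)}$. For
odd $p$ such a guess gives an $O(n^{\omega-\varepsilon})$ algorithm for detecting
a triangle. In the worst case, over any field, deciding whether a matrix needs
pivoting is at least as hard as detecting a triangle, up to logarithmic factors.
The algorithms considered need not be algebraic.
\end{abstract}

\section{Introduction}

Gaussian elimination returns two kinds of information: the triangular factors,
and the positions of the pivots. The Bruhat decomposition, extended to singular
matrices by Grigoriev \cite{Gri}, makes these positions an invariant of the
matrix. Malaschonok \cite{Mal} wrote it in the form $LXU=E$, where $L$ and $U$
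are nonsingular lower and upper triangular matrices and $E$ is a truncated
permutation matrix. He computed it over any field, without pivoting, in
$O(n^\omega)$ operations. Dumas, Pernet and Sultan \cite{DPS} called $E$ the rank
profile matrix and studied which elimination algorithms reveal it. Parallel
algorithms continue to be developed \cite{ET}. The same invariant is the pairing
of persistent homology \cite{CEM}, for which the bound $O(n^\omega)$ was obtained
in \cite{MMS}.

The factors $L$ and $U$ cannot be found faster, because matrix products can be
read from the factors of suitable block matrices. But in many applications only
$E$ is wanted, and $E$ is described by $O(n\log n)$ bits. It has no room for a
matrix product, so this argument says nothing about it.

For problems with a short answer there are lower bounds in algebraic models. Baur
and Strassen \cite{BS} proved that the determinant has the exponent of matrix
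multiplication. Related results for computation trees are in \cite{BKL} and
\cite[Ch.~16]{BCS}. These proofs use formal derivatives or generic inputs. They
do not apply to a program which works with the bits of a matrix over a finite
field. Over the real numbers, triangle detection was reduced to accurate
approximation of the determinant and of other spectral sums in \cite{MNS}. That
reduction uses a small real parameter.

Over finite fields the hardness of elimination is usually taken as an assumption.
For example, the lower bounds for homology and persistence in \cite{EP} and
\cite{KM} start from the rank problem. The relation between worst-case and random
inputs for products, inverses and linear systems has been studied recently in
\cite{CMS} and \cite{WA}. We know of no earlier reduction which shows that the
matrix $E$ over a finite field requires time $n^{\omega-o(1)}$ under a standard
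hypothesis, either in the worst case or on average.

In this paper we give such reductions. They start from triangles in a graph.
Triangles can be detected or counted by matrix multiplication \cite{IR}, no
polynomially faster method is known for dense graphs, and this barrier is a
standard hypothesis of fine-grained complexity \cite{AV}. Section~3 treats the
worst case over any field. It shows that even the question whether $E$ is the
identity is at least as hard as triangle detection. Sections~4 and~5 treat
uniformly random matrices over a fixed field of characteristic $p$, whose matrix
multiplication exponent we denote by $\omega_p$. The main result is the following.

\medskip\noindent
{\it Assume that counting triangles modulo $p$ requires randomized time
$n^{\omega_p-o(1)}$. Let $\gamma\ge2$, $\delta>0$ and $\gamma+\delta<\omega_p$.
Then no algorithm with running time $O(n^\gamma)$ finds $E$ for a uniformly
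random matrix with probability at least $n^{-\delta}$ for all large $n$. If
$p=2$, no such algorithm guesses the parity of the Bruhat permutation with
probability at least $1/2+n^{-\delta/2}$ for all large $n$.}
\medskip

For the parity in odd characteristic we prove a similar statement from triangle
detection, with a smaller range of $\delta$.

The proof has three steps. First we write the diagonal of a product $ABC$ into
the leading minors of a matrix which is only four times larger. Then we hide this
matrix in a larger one whose distribution is exactly uniform. The hiding needs
matrix products, and so it seems to cost as much as the problem itself. However,
it acts on $A$, $B$ and $C$ separately and linearly. In the last step we use this
to share its cost among many triples of blocks.

Several tools come from earlier work. Testing the vertices for triangles one at a
time, and undoing each test, follows \cite{AV}. Removing a row and a column by a
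change of the matrix is usual in dynamic algebraic algorithms, see \cite{San}.
Hiding a determinantal representation by random triangular factors is an idea of
Ishai and Kushilevitz \cite{IK}. Splitting a triangle problem into blocks is used
in \cite{VW}, and isolation goes back to \cite{VV}. The law of the Bruhat
permutation of a random invertible matrix is the Mallows law, see \cite{DS}.

\section{Preliminaries}

Let $F$ be a field. As in \cite{Mal}, $P_n$ is the set of matrices of order $n$
with entries $0$ and $1$ which have at most one unit in each row and in each
column. For $E\in P_n$ the complementary matrix $\overline E$ has, for every $k$,
a unit at the crossing of the $k$-th zero row and the $k$-th zero column of $E$,
and has no other units. So $E+\overline E$ is a permutation matrix. We denote by
$X^{(i,j)}$ the submatrix of $X$ in the first $i$ rows and the first $j$ columns.

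By \cite[Theorems 1 and 2]{Mal}, every $X\in F^{n\times n}$ has a decomposition
$LXU=E$, where $L$ is nonsingular lower triangular, $U$ is upper unitriangular
and $E\in P_n$. For any nonsingular lower and upper triangular $L$ and $U$ we
have $(LXU)^{(i,j)}=L^{(i,i)}X^{(i,j)}U^{(j,j)}$. Therefore
$$
\rank X^{(i,j)}=\hbox{the number of units in } E^{(i,j)}\qquad\hbox{for all } i,j.
\eqno(1)
$$
These equalities determine $E$.

\begin{definition}
We denote by $E(X)$ the matrix $E\in P_n$ which satisfies $(1)$. The {\it parity}
$\pi(X)\in\{0,1\}$ is the parity of the permutation $E(X)+\overline{E(X)}$.
\end{definition}

Up to a reversal of the rows, $E+\overline E$ is the permutation in the
generalized Bruhat decomposition of \cite[Sentence 2]{Mal}. By (1), the leading
principal minor of $X$ of order $s$ is nonzero if and only if $E(X)^{(s,s)}$ has
$s$ units. In particular, a nonsingular $X$ has an $LU$ decomposition without
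pivoting if and only if $E(X)$ is the identity matrix ${\mathbf I}$.

\begin{sentence}\label{s:orbit}
{\rm(a)} Let $F$ be finite, and let $L$ and $U$ be independent and uniform among
the nonsingular lower and upper triangular matrices. Then $LHU$ is uniform on the
set of matrices $X$ with $E(X)=E(H)$.

{\rm(b)} Let $R$ be a set of rows and $Q$ a set of columns, $|R|=|Q|$. Suppose
that $H$ is zero outside its submatrix $H'$ on $R\times Q$ and the complementary
submatrix $H''$. Then $E(H)$ is obtained from $H$ by replacing $H'$ by $E(H')$
and $H''$ by $E(H'')$.
\end{sentence}
\begin{proof}
(a) By the existence of the decomposition and by (1), the set in question is one
orbit of the product of the two triangular groups. A uniform element of a finite
group sends a point to a uniform point of its orbit.

(b) The rank of a leading submatrix of $H$ is the sum of the ranks of its parts
in $H'$ and in $H''$, and these parts are leading submatrices of $H'$ and $H''$.
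It remains to apply (1).
\end{proof}

A sequence $c=(c_1,\dots,c_n)$ of nonnegative integers will be called a {\it
code}. It defines a matrix $E_c\in P_n$, which we fill row by row from the top.
Call a column {\it free} if it has no unit yet. In row $i$ we put a unit in the
$(c_i+1)$-th free column from the left. If there is no such column, the row stays
zero.

\begin{sentence}\label{s:law}
Let $F$ have $q$ elements, and let $c_1,\dots,c_n$ be independent with
$$
\Pr(c_i=u)=(1-1/q)\,q^{-u},\qquad u=0,1,2,\dots \eqno(2)
$$
Then $E_c$ has the same law as $E(X)$ for a uniform $X\in F^{n\times n}$.
\end{sentence}
\begin{proof}
Fix the first $i-1$ rows of $X$, and let $V$ be their span. By (1) they determine
the first $i-1$ rows of $E(X)$. The set $J$ of columns of the units in these rows
is the set of positions of the first nonzero coordinates of vectors of $V$. Row
$i$ of $X$ has a unique form $v+z$, where $v\in V$ and $z$ is zero on $J$. The
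coordinates of $z$ in the free columns are independent and uniform. If $z=0$,
row $i$ of $E(X)$ is zero. Otherwise its unit is in the position of the first
nonzero coordinate of $z$. This is the $(u+1)$-th free column with the
probability (2).
\end{proof}

Algorithms run on a word RAM with words of logarithmic length, and may draw
uniform integers from intervals of polynomial length. Running times are bounds
for all inputs, and $\Ot$ hides powers of a logarithm. An algorithm {\it solves}
a problem if on every input it is right with probability at least $2/3$. Finite
fields are fixed, so constants may depend on $q$.

For a field of characteristic $p$, we call $\omega\in(2,3]$ {\it admissible} if
for some $k_0\ge2$ the product of two matrices of order $k_0$ has a bilinear
algorithm over the prime field with at most $k_0^{\,\omega}$ multiplications.
Then matrices of order $n$ are multiplied, and $E(X)$ is computed, in time
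$O(n^\omega)$. The infimum of the admissible numbers is $\omega_p$. Our proofs do
not depend on its value.

\begin{definition}
Let $A,B,C$ be matrices of order $n$ with entries $0$ and $1$. A {\it triangle}
is a triple $(i,j,l)$ with $A_{ij}B_{jl}C_{li}=1$. {\it Triangle detection} asks
whether there is a triangle. {\it Triangle counting modulo $p$} asks for
$\tr(ABC)\bmod p$.
\end{definition}

For a graph, take for $A$ and $B$ the part of the adjacency matrix above the
diagonal and put $C=A^T$. Each triangle of the graph is then counted once.

\begin{sentence}\label{s:isol}
In time $O(n^2)$ one can replace randomly chosen rows of $A,B,C$ by zeros so
that, if there was a triangle, exactly one triangle remains with probability
$\Omega(\log^{-3}n)$.
\end{sentence}
\begin{proof}
Choose $a$ uniformly from $1,\dots,\lceil\log_2n\rceil+1$ and keep each row of
$A$ with probability $2^{-a}$. Let $s\ge1$ be the number of indices $i$ which
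occur in triangles. For one value of $a$ the number $y=s2^{-a}$ lies in
$(1/4,1/2]$. For this value, exactly one of the $s$ indices is kept with
probability at least $y(1-y)\ge1/8$. Do the same with the rows of $B$, which
isolates $j$, and then with the rows of $C$, which isolates $l$.
\end{proof}

So to detect a triangle it is enough to distinguish, $O(\log^3n)$ times and with
small error, no triangle from exactly one triangle. The answers on other
instances are harmless, since such instances arise only when a triangle exists.
In particular, detection reduces to counting modulo any $p$.

\section{Triangles in the leading minors}

Let $A,B,C\in F^{m\times m}$ and $\rho=(\rho_1,\dots,\rho_m)\in F^m$. Put
$$
t_j=(ABC)_{jj},\qquad j=1,\dots,m.
$$
Let $A^*$ be the $2m\times m$ matrix whose row $2j-1$ is row $j$ of $A$ and whose
even rows are zero. Let $C^*$ be the $m\times2m$ matrix whose column $2j-1$ is
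column $j$ of $C$ and whose even columns are zero. Define a matrix of order $4m$:
$$
G(A,B,C,\rho)=\left(\begin{array}{ccc}
{\mathbf I} & -B & 0\\ 0 & {\mathbf I} & C^*\\ -A^* & 0 & D
\end{array}\right),\qquad
D=\diag_{j=1}^{m}\left(\begin{array}{cc}-\rho_j&1\\1&0\end{array}\right).
\eqno(3)
$$
Let $T$ be the matrix of the transposition of two elements, so that $T^0$ is the
identity of order two.

\begin{sentence}\label{s:gadget}
The matrix $G=G(A,B,C,\rho)$ is nonsingular, and
$$
E(G)=\diag({\mathbf I}_{2m},T^{x_1},\dots,T^{x_m}),\eqno(4)
$$
where $x_j=1$ if $t_j=\rho_j$, and $x_j=0$ otherwise.
\end{sentence}
\begin{proof}
The leading block of $G$ of order $2m$ is upper unitriangular. So the leading
principal minors of orders $1,\dots,2m$ are equal to $1$. The minor of order
$2m+s$ is the leading minor of order $s$ of the Schur complement of this block,
which is
$$
S=D+A^*BC^*.
$$
Row $2i$ of $S$ has only one nonzero entry, a unit in column $2i-1$. Column $2i$
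has only one nonzero entry, a unit in row $2i-1$. If $2i\le s$, the expansion of
the minor along this row and this column removes the rows and the columns $2i-1$
and $2i$ and gives the factor $-1$. Hence the leading minor of $S$ of order $2j$
is $(-1)^j$, and the one of order $2j-1$ is
$$
(-1)^{j-1}S_{2j-1,2j-1}=(-1)^{j-1}(t_j-\rho_j).
$$
By (1), the minors which are always nonzero force $E(G)$ to consist of
${\mathbf I}_{2m}$ and $m$ diagonal permutation blocks of order two. The $j$-th
block is the identity exactly when $t_j-\rho_j\ne0$.
\end{proof}

Example. For $m=1$ we have
$$
G=\left(\begin{array}{rrrr}1&-b&0&0\\0&1&c&0\\-a&0&-\rho&1\\0&0&1&0\end{array}\right),
$$
with leading principal minors $1,\ 1,\ abc-\rho,\ -1$. The third row and column
put a question to the matrix $B$. The fourth row and column cancel them, so that
for $m>1$ the next question meets the same matrix $B$.

\begin{theorem}\label{t:worst}
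Let $F$ be any field and $\gamma\ge2$.

{\rm(a)} Suppose that for nonsingular matrices $X\in F^{n\times n}$ with entries
$0,1,-1$ one of the following problems is solved in time $O(n^\gamma)$: to decide
whether $E(X)={\mathbf I}$, or to compute $\pi(X)$. Then triangle detection is
solved in time $\Ot(n^\gamma)$.

{\rm(b)} Suppose that $F$ has characteristic $p>0$ and that $E(X)$ is computed in
time $O(n^\gamma)$ for nonsingular matrices over its prime field. Then triangle
counting modulo $p$ is solved in time $\Ot(n^\gamma)$.
\end{theorem}
\begin{proof}
By repetition we make the error of the given algorithm smaller than $1/n$.

(a) Put $m=n$ and $\rho=(1,\dots,1)$. If there is no triangle, all $t_j$ are zero
and $E(G)={\mathbf I}$. If there is exactly one, then one $t_j$ is $1$ and the
others are zero, so $E(G)$ is a transposition. Either problem distinguishes these
cases. Apply Sentence~\ref{s:isol}.

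(b) Compute $E(G)$ for $\rho=(v,\dots,v)$ and each $v=0,\dots,p-1$. By (4) this
gives every $t_j$, and their sum is $\tr(ABC)$.
\end{proof}

\section{Embedding into a random matrix}

The matrix (3) is very special, and so is its permutation (4). Random triangular
factors make a matrix uniform only among the matrices with the same $E$. The
matrices with permutations of the form (4) are an exponentially small part of all
matrices. We shall therefore find the pattern (4) inside a typical $E$, and
arrange that the unknown bits $x_j$ have exactly the law which this pattern has
there.

Let $F$ have $q$ elements, $m\ge1$ and $N=32qm$. Fix a set $M\subseteq F$ with
$\mu\ge2$ elements. We shall use $M=F$ and $M=\{0,1\}$.

\begin{definition}
A {\it seed} consists of the following random data.
\begin{enumerate}
\item A code $c=(c_1,\dots,c_N)$ with the law $(2)$.
\item Marks. The rows $N/4+1,\dots,N/2$ are divided into $4qm$ consecutive pairs.
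A pair $(i,i+1)$ is marked always if $(c_i,c_{i+1})=(1,0)$, and independently
with probability $(\mu-1)/q$ if $(c_i,c_{i+1})=(0,0)$. Other pairs are not marked.
\item A uniform vector $\rho\in M^m$, a uniform permutation $\varphi$ of
$1,\dots,m$, and uniform nonsingular lower and upper triangular matrices $L$ and
$U$ of order $N$. They are independent of each other, of the code and of the marks.
\end{enumerate}
The seed is {\it good} if at least $2m$ of the first $N/4$ rows have $c_i=0$ and
at least $m$ pairs are marked.
\end{definition}

All values $c_i\ge N$ have the same effect, so a seed and the matrix $E_c$ are
generated in time $O(m^2)$.

For a good seed let $R$ consist of the first $2m$ rows with $c_i=0$ and the first
$m$ marked pairs. We call these rows and pairs {\it chosen}. When one of the
first $N/2$ rows is filled, more than $N/2$ columns are free. So every chosen row
has a unit in $E_c$. Let $Q$ be the set of the $4m$ columns of these units. The
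{\it $j$-th test position} is the crossing of the upper row of the $j$-th chosen
pair with the right one of the two columns of this pair.

Let row $j$ of $A_\varphi$ be row $\varphi(j)$ of $A$, and let column $j$ of
$C_\varphi$ be column $\varphi(j)$ of $C$. For a good seed, let $H$ be obtained
from $E_c$ by replacing its submatrix on $R\times Q$ by
$G(A_\varphi,B,C_\varphi,\rho)$. For a bad seed put $H=E_c$. The {\it encoding}
of the triple $(A,B,C)$ is
$$
X=LHU=X_0+X_1(A)+X_2(B)+X_3(C). \eqno(5)
$$
Here the matrix $X_0$ and the linear maps $X_1,X_2,X_3$ depend only on the seed.
They exist because $A$, $B$ and $C$ occupy different blocks of (3). Each of the
four terms is computed by two matrix products, in time $O(m^\omega)$.

\begin{theorem}\label{t:enc}
A seed is bad with probability at most $2e^{-m/4}$. Let $A,B,C\in F^{m\times m}$
be such that all $t_j=(ABC)_{jj}$ lie in $M$. Put $x_j=1$ if
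$t_{\varphi(j)}=\rho_j$, and $x_j=0$ otherwise. Then the encoding $X$ has the
following properties.

{\rm(a)} $X$ is exactly uniform on $F^{N\times N}$.

{\rm(b)} If the seed is good, the entry of $E(X)$ in the $j$-th test position is
$x_j$.

{\rm(c)} The bits $x_j$ are independent, with mean $1/\mu$. The permutation
$\varphi$ is independent of the collection formed by the code, the marks, $x$ and
$X$.

{\rm(d)} If $M=\{0,1\}$ and the seed is good, then
$$
\pi(X)\equiv\sigma+t_1+\dots+t_m\pmod 2, \eqno(6)
$$
where the $t_j$ are read as integers and the bit $\sigma$ is computed from the
seed in time $O(m^2)$.
\end{theorem}
\begin{proof}
By the Chernoff bound, a sum of independent bits with mean at least $\lambda$ is
less than $\lambda/2$ with probability at most $e^{-\lambda/8}$. The mean number
of zeros among the first $N/4=8qm$ entries of the code is at least $8m$. Put
$\theta=(1-1/q)^2/q$. For each pair,
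$$
\Pr(\hbox{marked, code }(1,0))=\theta,\qquad
\Pr(\hbox{marked, code }(0,0))=(\mu-1)\theta. \eqno(7)
$$
So the mean number of marked pairs is $4qm\mu\theta\ge2m$. This gives the bound
for bad seeds.

1. We determine $E(X)$ for a good seed. For $y\in\{0,1\}^m$ let $c(y)$ be the
code obtained from $c$ by giving the $j$-th chosen pair the values $(y_j,0)$ for
every $j$. A pair with the values $(y_j,0)$ takes the two leftmost free columns,
in the natural order if $y_j=0$ and in the reverse order if $y_j=1$. The set of
columns left free after it does not depend on $y_j$. Hence $E_{c(y)}$ coincides
with $E_c$ outside $R\times Q$.

Each chosen row or pair takes the leftmost free columns. So the columns of every
later chosen row or pair lie to the right of them. It follows that the submatrix
of $E_{c(y)}$ on $R\times Q$ is
$$
\diag({\mathbf I}_{2m},T^{y_1},\dots,T^{y_m}).
$$
The $j$-th diagonal entry of $A_\varphi BC_\varphi$ is $t_{\varphi(j)}$. By
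Sentences \ref{s:orbit}(b) and \ref{s:gadget},
$$
E(X)=E(H)=E_{c(x)}. \eqno(8)
$$
This proves (b). For a bad seed we put $c(x)=c$, and (8) remains true.

2. Fix $\varphi$, the code and the marks. Since $t_{\varphi(j)}\in M$ and $\rho$
is uniform on $M^m$, the bits $x_j$ are independent with mean $1/\mu$. If we also
fix $\rho$, then by (8) and Sentence~\ref{s:orbit}(a) the matrix $X$ is uniform
among the matrices with $E(X)=E_{c(x)}$. Neither of these conditional laws
involves $\varphi$ except through $x$. This proves (c).

3. We claim that $c(x)$ has the same law as $c$. Fix the marks and all entries of
the code except the first entries of the marked pairs. These data determine
whether the seed is good, and which pairs are chosen. By (7) the remaining
entries are independent bits with mean $1/\mu$. For a good seed, $c(x)$ is
obtained by replacing $m$ of them by the bits $x_j$. By step 2 these have the
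same law and are independent of the code and the marks. The claim follows.

By Sentence~\ref{s:law} and (8), $E(X)$ has the law which it has for a uniform
matrix. By step 2, given $E(X)$, the matrix $X$ is uniform among the matrices
with this invariant. This proves (a).

4. The zero rows and the zero columns of $E_{c(y)}$ do not depend on $y$, and so
neither does its complementary matrix. Changing one $y_j$ multiplies the
permutation by a transposition. Therefore
$\pi(X)\equiv\pi(E_{c(0)})+\sum_jx_j$. For $M=\{0,1\}$ we have
$x_j\equiv1+\rho_j+t_{\varphi(j)}\pmod2$. So (6) holds with
$\sigma\equiv\pi(E_{c(0)})+m+\sum_j\rho_j$.
\end{proof}

\section{Complexity for random matrices}

\begin{definition}
Let $\gamma\ge2$ and $\delta>0$. Consider an algorithm with running time
$O(n^\gamma)$ and a uniform input $X\in F^{n\times n}$. The algorithm is a {\it
$(\gamma,\delta)$-predictor of $E$} if for all large $n$ it returns $E(X)$ with
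probability at least $n^{-\delta}$. It is a {\it $(\gamma,\delta)$-predictor of
the parity} if for all large $n$ it returns $\pi(X)$ with probability at least
$1/2+n^{-\delta/2}$.
\end{definition}

The probability is taken over $X$ and over the random choices of the algorithm. A
predictor need not know when its answer is wrong.

\begin{sentence}\label{s:dec}
Fix a constant $b$. There is a number $s=O(m^\delta\log m)$ with the following
property. Suppose that we are given $A,B,C\in F^{m\times m}$, together with $s$
independent seeds and the encodings of the triple for these seeds. Then in time
$\Ot(m^{\gamma+\delta})$, and with error at most $m^{-b}$, we can compute

{\rm(a)} the parity of $t_1+\dots+t_m$, if $M=\{0,1\}$, all $t_j$ lie in $M$, and
we have a $(\gamma,\delta)$-predictor of the parity;

{\rm(b)} all the elements $t_j$, if $M=F$ and we have a
$(\gamma,\delta)$-predictor of $E$.
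\end{sentence}
\begin{proof}
We may assume that $m$ is large. We run the predictor once on every encoding and
call this a round. The rounds are independent.

(a) By Theorem~\ref{t:enc}, the seed is good and the answer plus $\sigma$ is the
required bit with probability at least $1/2+N^{-\delta/2}-2e^{-m/4}$. The
majority of $O(m^\delta\log m)$ rounds has the stated error.

(b) In a round with a good seed, put $x'_j=1$ if the answer has a unit in the
$j$-th test position, and $x'_j=0$ otherwise. Choose $\ell$ independent uniform
indices $j$. For each of them compute $t_{\varphi(j)}$ directly, in time
$O(m^2)$, and obtain $x_j$. {\it Accept} the round if $x'_j=x_j$ for all these
indices. Rounds with bad seeds are rejected. We take $\ell=O(\log m)$ so large
that
$$
\Bigl(1-\frac1{16q}\Bigr)^{\ell}\le\frac{N^{-\delta}}{32q}. \eqno(9)
$$
For each $j$ with $x'_j=1$, an accepted round gives a vote for $\rho_j$ as the
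value of $t_{\varphi(j)}$. The vote is right exactly when $x_j=1$.

Let $\chi$ be the indicator of acceptance and let $a$ be its mean. A right answer
with a good seed is always accepted, so
$a\ge N^{-\delta}-2e^{-m/4}\ge N^{-\delta}/2$. Let $w$ be the fraction of the
indices $j$ with $x'_j\ne x_j$. Separating the cases $w\le1/(16q)$ and
$w>1/(16q)$ and using (9), we get
$$
{\mathbb E}(w\chi)\le\frac a{16q}+\frac{N^{-\delta}}{32q}\le\frac a{8q}.
$$
Let $f$ be the fraction of the indices with $x_j=1$. By Theorem~\ref{t:enc}(c),
$f\ge3/(4q)$ except with probability $e^{-\Omega(m)}$. Hence
${\mathbb E}(f\chi)\ge a/(2q)$.

Fix $i$. By Theorem~\ref{t:enc}(c), the index $j=\varphi^{-1}(i)$ is uniform and
independent of $(x,x',\chi)$. So a round gives a right vote for $t_i$ with
probability at least ${\mathbb E}((f-w)\chi)\ge3a/(8q)$. It gives a wrong vote
with probability at most ${\mathbb E}(w\chi)\le a/(8q)$. By the Chernoff bounds,
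after $s$ rounds there are more than $sa/(4q)$ right votes and fewer than
$sa/(4q)$ wrong votes, except with probability $e^{-\Omega(sa)}$. For a suitable
$s=O(m^\delta\log m)$ the majority is right for all $i$, with the stated error.
\end{proof}

One encoding costs $O(m^\omega)$, which is enough to compute $ABC$ itself. So
Sentence~\ref{s:dec} gives nothing for a single triple. The gain comes from
formula (5), when many triples are made of few matrices.

\begin{theorem}\label{t:main}
Let $F$ be a fixed finite field of characteristic $p$ and let $\omega$ be
admissible. Let $\gamma\ge2$, $\delta>0$ and $\gamma+\delta<\omega$. Suppose that
there is a $(\gamma,\delta)$-predictor of $E$, or that $p=2$ and there is a
$(\gamma,\delta)$-predictor of the parity. Then triangle counting modulo $p$ and
triangle detection are solved in time $\Ot(n^{\omega-\varepsilon})$, where
$$
\varepsilon=\frac{(\omega-2)(\omega-\gamma-\delta)}{2\omega-2-\gamma}>0. \eqno(10)
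$$
\end{theorem}
\begin{proof}
Put $\kappa=(\omega-\gamma)/(\omega-2)$ and $m=\lceil n^{1/(1+\kappa)}\rceil$.
Let $k$ be the least power of $k_0$ with $km\ge n$. Then $k=\Theta(m^\kappa)$ and
$km=O(n)$. Complete $A,B,C$ by zeros and divide each of them into $k^2$ blocks of
order $m$.

Apply the bilinear algorithm recursively down to these blocks. It has
$v=O(k^\omega)$ multiplications and gives the blocks of the product in the form
$$
(AB)_{il}=\sum_{r=1}^{v}g_{ril}\,\alpha_r(A)\,\beta_r(B).
$$
Here $\alpha_r(A)$ and $\beta_r(B)$ are linear combinations of blocks, and all
coefficients lie in the prime field. With $\lambda_r(C)=\sum_{i,l}g_{ril}C_{li}$
we obtain
$$
\tr(ABC)=\sum_{r=1}^{v}\tr\bigl(\alpha_r(A)\,\beta_r(B)\,\lambda_r(C)\bigr).
\eqno(11)
$$
The recursion forms all the combinations $\alpha_r,\beta_r,\lambda_r$ with
$O(k^\omega)$ linear operations on blocks, since $\omega>2$. We form them in time
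$O(k^\omega m^2)$.

Take $M=F$ for a predictor of $E$, and $M=\{0,1\}$ for a predictor of the parity.
In the second case all the triples in (11) are matrices over the field of two
elements. So the diagonal entries of their products lie in $M$, and the parity of
the sum of these entries is the trace.

Draw $s=O(m^\delta\log m)$ independent seeds, common to all $v$ triples. For each
seed compute $X_0$, and apply $X_1$, $X_2$ and $X_3$ to the $k^2$ blocks of $A$,
$B$ and $C$ respectively. This takes time $O(k^2m^\omega)$. The maps are linear.
So the same recursion, applied to the encoded blocks, gives all the matrices
$$
X_1(\alpha_r(A)),\qquad X_2(\beta_r(B)),\qquad X_3(\lambda_r(C)),
$$
and then by (5) the encodings of all $v$ triples, in time $O(k^\omega m^2)$.

Now Sentence~\ref{s:dec} gives each trace in (11). For a fixed triple the seeds
are independent, as that sentence requires. Between different triples we need
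only the union bound. As $v=m^{O(1)}$, a large enough $b$ makes the total error
smaller than $1/n$.

By the choice of $\kappa$ we have $k^2m^\omega=\Theta(k^\omega m^\gamma)$. The
total time is
$$
\Ot\bigl(m^\delta(k^2m^\omega+k^\omega m^\gamma)\bigr)
=\Ot\bigl(n^\omega m^{-(\omega-\gamma-\delta)}\bigr).
$$
Since $1+\kappa=(2\omega-2-\gamma)/(\omega-2)$, this is
$\Ot(n^{\omega-\varepsilon})$. Detection follows by Sentence~\ref{s:isol}.
\end{proof}

For example, a quadratic algorithm which guesses the parity of a random binary
matrix with probability $0.51$ would count triangles modulo $2$ in time
$O(n^{1+\omega/2+\eta})$ for every $\eta>0$.

In odd characteristic, linear combinations of blocks destroy the condition
$t_j\in\{0,1\}$, which is needed in (6). We then use the blocks themselves.

\begin{theorem}\label{t:odd}
Let $F$ be any fixed finite field and let $\omega$ be admissible. Let
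$2\le\gamma<\omega$ and $0<\delta<(\omega-2)(\omega-\gamma)$. If there is a
$(\gamma,\delta)$-predictor of the parity, then triangle detection is solved in
time $\Ot(n^{\omega-\varepsilon})$, where
$$
\varepsilon=\frac{(\omega-2)(\omega-\gamma)-\delta}{1+\omega-\gamma}>0. \eqno(12)
$$
\end{theorem}
\begin{proof}
By Sentence~\ref{s:isol} we may assume that there is at most one triangle. Put
$m=\lceil n^{1/(1+\omega-\gamma)}\rceil$ and
$k=\lceil n/m\rceil=O(m^{\omega-\gamma})$. Divide $A,B,C$ into blocks of order
$m$, completing them by zeros. For each of the $k^3$ triples of blocks
$(A_{ij},B_{jl},C_{li})$, the diagonal entries of the product are $0$ or $1$. A
unit occurs in one triple and one position if there is a triangle, and nowhere
otherwise.

Take $M=\{0,1\}$ and draw $O(m^\delta\log m)$ seeds. For each seed compute $X_0$
and the images of the $3k^2$ blocks. By (5), the encoding of every triple is then
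a sum of four known matrices. Apply Sentence~\ref{s:dec}(a) to all the triples,
with total error below $1/n$, and report a triangle if some parity is odd. The
time is
$$
\Ot\bigl(m^\delta(k^2m^\omega+k^3m^\gamma)\bigr)
=\Ot\bigl(m^{3\omega-2\gamma+\delta}\bigr)=\Ot(n^{\omega-\varepsilon}).
$$
\end{proof}

\begin{corollary}
Let $F$ be a fixed finite field of characteristic $p$, and let $\gamma\ge2$ and
$\delta>0$.

{\rm(a)} Assume that for no $\eta>0$ triangle counting modulo $p$ is solved in
time $O(n^{\omega_p-\eta})$. If $\gamma+\delta<\omega_p$, there is no
$(\gamma,\delta)$-predictor of $E$, and for $p=2$ there is no
$(\gamma,\delta)$-predictor of the parity.

{\rm(b)} Assume that for no $\eta>0$ triangle detection is solved in time
$O(n^{\omega_p-\eta})$. If $\delta<(\omega_p-2)(\omega_p-\gamma)$, there is no
$(\gamma,\delta)$-predictor of the parity.
\end{corollary}
\begin{proof}
In both cases the inequality implies $\omega_p>\gamma\ge2$. Let an admissible
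$\omega$ tend to $\omega_p$. The number $\varepsilon$ in (10), respectively in
(12), tends to a positive limit. So a predictor would give an exponent
$\omega-\varepsilon<\omega_p$, contrary to the assumption.
\end{proof}

The assumption of (a) is the weaker of the two, by Sentence~\ref{s:isol}. Its
analogue for arithmetic circuits which compute the polynomial $\tr(ABC)$ is a
theorem, because the partial derivatives of this polynomial with respect to $C$
are the entries of $AB$ \cite{BS}.

\section{Conclusion}

Over a fixed finite field, the exponent of the algorithm of \cite{Mal} cannot be
lowered to any $\gamma$ with $2\le\gamma<\omega_p$, unless triangles can be
counted modulo $p$ faster than matrices can be multiplied. This remains true when
the triangular factors are not required, the input is uniformly random, and the
answer may be wrong for most inputs. In characteristic $2$ it is true for a
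single bit of the answer.

The persistence pairs of a filtered chain complex are the units of $E$ for its
boundary matrix with the rows reversed \cite{CEM}, and every matrix is the
boundary matrix of a complex with two terms. So the same conditional bound holds
for complexes with dense boundary matrices. It does not give this exponent for
the sparse boundary matrices of simplicial complexes of bounded dimension.

The reductions are unconditional, but the lower bounds depend on the stated
assumptions about triangles. They also do not cover the rank or the determinant,
which are constant on the matrices (3). Whether these two problems over a finite
field are as hard as triangle detection is left open.

% ---- Bibliography ----
\end{document}
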